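\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\bf Stable Visual Chunking: A Tight Trade-off Between\\ List Quality and Reassignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to order candidate regions, and pair them with object instances, so that
every prefix of the order has high total intersection over union. The greedy algorithm
of visual chunking attains half of the optimum at each prefix. The Hungarian method
attains the optimum, but it searches the whole graph once per list position and may
re-pair a region every time. We show that a factor $1-\eps$ can be attained at all
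prefixes while each region changes partner only $O(\eps^{-1/2}\log(1/\eps))$ times,
and $O(\eps^{-1/2})$ times on average, whatever the size of the input and the range of
its scores. Both bounds are tight, including the logarithm, even for randomized
algorithms. The list itself can be exactly optimal at every prefix. If it too may lose
a factor $1-\eps$, the construction is deterministic and takes almost-linear time for
fixed $\eps$.
\end{abstract}

\section{Introduction}

Our subject is list prediction for object detection, in which a detector ranks
candidate image regions and a user keeps as many of the top regions as a budget allows.
In the visual chunking framework of Rhinehart, Zhou, Hebert and Bagnell~\cite{RZHB},
the detector is trained to imitate an algorithm that sees the ground truth. That
algorithm has two outputs:
\begin{enumerate}
\item a \emph{list} of regions, called chunks, whose prefixes serve all budgets;
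\item an \emph{association} of the listed chunks with object instances, from which the
training targets are derived.
\end{enumerate}
Their main result \cite[Theorem 1]{RZHB} says that greedy pairing gives a list with at
least $1/2$ of the optimal score at every prefix. Its proof bounds the score of the
greedy association. The method is fast, and it never revises a pair.

Two ways of raising the factor $1/2$ are known. If pairs are never revised, the best
deterministic factor is $1/\sqrt2$~\cite{HR}, and randomization cannot pass
$(2+\sqrt2)/4$~\cite{MSS}. If pairs are revised freely, the Hungarian method gives
factor $1$, at the expense of both speed and stability.

We determine the trade-off between these extremes. When each chunk may change partner
$r$ times, the best factor that an association can guarantee at all prefixes is
\[
1-\Theta\!\left(\frac{\log^2 r}{r^2}\right).
\]
The same construction raises the factor in \cite[Theorem 1]{RZHB} from $1/2$ to
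$1-\eps$ in almost-linear time. Table~\ref{tab} compares the guarantees. Factor $1$
for the list alone is classical, and we do not improve the constants for associations
that are never revised.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & List & Association & Changes per chunk & Work\\ \hline
Greedy \cite{RZHB} & $1/2$ & $1/2$ & $1$ & $O(E\log E)$\\
Squared weights \cite{HR} & $1/\sqrt2$ & $1/\sqrt2$ & $1$ & one weighted matching\\
Randomized \cite{MSS} & $1/\ln4$ & $1/\ln4$ & $1$ & one weighted matching\\
Hungarian \cite{Kuhn} & $1$ & $1$ & up to $n$ & up to $n$ shortest paths\\ \hline
Theorem~\ref{upper} & $1$ & $1-\eps$ & $O(\eps^{-1/2}\log\frac1\eps)$ & as Hungarian\\
Corollary~\ref{fast} & $1-\eps$ & $1-\eps$ & $O(\eps^{-1/2}\log\frac1\eps)$
 & $E^{1+o(1)}\eps^{-1/2}\log\frac1\eps$\\ \hline
\end{tabular}
\caption{Guarantees at every prefix, for $n$ chunks and input size $E$. The first
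pairing of a chunk counts as a change. The randomized factors hold in expectation.}
\label{tab}
\end{table}

\section{Related Work}

Successive augmentation produces optimal matchings of all sizes on nested vertex
sets~\cite{Kuhn,Sch}. Equivalently, the list objective is a gross substitutes
valuation, so greedy selection by \emph{true} marginal gain is exact~\cite{DT,PL}. This
is special to the objective: for general monotone submodular functions, Bienkowski et
al.~\cite{BBB} obtain factor $1/1.373$ and rule out anything above $4/5$. None of these
results limits how often the underlying matching changes.

Robust matchings are the closest earlier work. Hassin and Rubinstein~\cite{HR} find one
matching whose $k$ heaviest edges are within $1/\sqrt2$ of optimal for all $k$.
Matuschke, Skutella and Soto~\cite{MSS} reach $1/\ln 4$ in expectation. These are the
case $r=1$ of our question. Hassin and Segev~\cite{HS} trade size against quality for
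subgraphs that contain good trees or paths of every cardinality.

Reassignment has also been studied when an adversary orders the input. For online
unweighted matching with $r$ changes per edge, a loss of order $1/r$ is
unavoidable for deterministic algorithms~\cite{ADJ}. For dynamic weighted matching,
amortized recourse of order $1/\eps$ is achievable up to logarithmic
factors~\cite{BCD}. Here the algorithm sees the graph and chooses the order, which
permits a quadratically smaller bound that holds for each vertex.

Several ingredients come from earlier work. Approximating a concave curve with about
$\eps^{-1/2}$ pieces is the idea behind sandwich algorithms~\cite{Rote}. Gradual
transformation of one matching into another appears in~\cite{SS}, and the separation of
distant weight scales in~\cite{GP}. The reduction in Section~\ref{sec:exact} follows
the query-then-cancel pattern of dynamic shortest path lower bounds~\cite{RZ}.

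\section{Approach}

We cut the list into blocks and compute an optimal matching only at the end of each
block. Within a block, the association moves toward that matching by one alternating
path per new chunk. Vertices that are old enough are retired, and any path through a
retired vertex is skipped.

\subsection{Objective function and associations}

Let $C$ be a set of $n$ chunks and $G$ a set of ground truth instances. Give the pair
$(c,g)$ the weight $w(c,g)=|c\cap g|/|c\cup g|$, its intersection over union (IoU). Our
algorithm uses only that $w\ge0$. The input size $E$ is $|C|+|G|$ plus the number of
positive weights.

As in~\cite{RZHB}, the score $f(L;G)$ of a list is the maximum weight of a matching
between $L$ and $G$. Let $o_k$ be the maximum weight of a matching with at most $k$
edges. For $k\le n$ this is the best score of a list of length $k$. Put
$\lambda_k=o_k-o_{k-1}$, assume $o_1>0$, and let $K$ be the last index with
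$\lambda_K>0$.

For a list $(c_1,\dots,c_n)$ with prefixes $L_k$, an \emph{association} is a sequence
$A_0=\emptyset,A_1,\dots,A_n$ in which $A_k$ is a matching between $L_k$ and $G$. Thus
\[
w(A_k)\le f(L_k;G)\le o_k .
\]
A vertex (a chunk or an instance) \emph{changes} at step $k$ if it gains, loses or
switches its partner between $A_{k-1}$ and $A_k$. We use the following classical facts,
whose short proof is recalled in the appendix.

\begin{lemma}\label{nest}
The sequence $\lambda_k$ is nonincreasing. For $a\le b\le K$, given optimal matchings
with $a$ and with $b$ edges, one can find in linear time an optimal matching with $b$
edges that covers every vertex of the first.
\end{lemma}

In particular, some list satisfies $f(L_k;G)=o_k$ for all $k$. We call such a list
\emph{exact}.

\subsection{List generation in blocks}

Fix $0<\eps\le1/2$ and set
\[
\eta=\sqrt{\eps/2},\qquad
R=2+\left\lceil\frac{\ln(2/\eta^3)}{\ln(1+\eta)}\right\rceil
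 =O\!\left(\eps^{-1/2}\log(1/\eps)\right).
\]
A chunk is \emph{born} in the block in which it is listed, and an instance in the block
in which it is first matched. A vertex is \emph{retired} in block $j$ if it was born in
block $j-R$ or earlier.

\begin{algorithm}[t]
\caption{Blockwise List Generation with Retirement}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} weights $w$, accuracy $\eps$
\State \textbf{Output:} a list $(c_1,\dots,c_n)$ and an association $(A_k)$
\State $L_0=\emptyset$, $A_0=\emptyset$, $a=1$
\While{$a\le K$} \Comment{one block}
  \State Let $b\in[a,K]$ be largest with $(b-a)(\lambda_a-\lambda_b)\le\eta^2o_a$.
  \State Extend $L_{a-1}$ to a list $L_b$ that has a matching $M$ of weight $o_b$.
     \Comment{Lemma~\ref{nest}}
  \For{$k=a$ \textbf{to} $b$}
    \State Let $P$ be the component of $A_{a-1}\sd M$ that contains $c_k$.
    \State Set $A_k=A_{k-1}$ if $P$ has a retired vertex, and $A_k=A_{k-1}\sd P$ otherwise.
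  \EndFor
  \State $a=b+1$
\EndWhile
\State Append the remaining chunks, and set $A_k=A_K$ for $k>K$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} may order the new chunks of a block arbitrarily. In particular, it
may follow any exact list.

\begin{theorem}\label{upper}
The output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] $f(L_k;G)\ge w(A_k)\ge(1-\eps)\,o_k$ for all $k=1,\dots,n$.
\item[(b)] Each chunk and each instance changes at most $R$ times.
\item[(c)] For every $k$, the chunks change at most $(3+2/\eta)k$ times in total during
the first $k$ steps.
\end{enumerate}
Hence every exact list has an association with properties (a)--(c).
\end{theorem}

The proof is in the appendix. It measures time by $\sqrt{k/\lambda_k}$, which grows by
a factor of at least $1+\eta$ per block. So after $R$ blocks, either the list has grown
so much that the retired vertices are few, or the marginal gain has fallen so much that
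a skipped path is worth little. One estimate covers both cases.

The number of blocks is only $O(\eps^{-1/2}\log(2n))$, which also makes the algorithm
fast.

\begin{corollary}\label{fast}
A list and an association satisfying (a), with $O(\eps^{-1/2}\log(1/\eps))$ changes per
vertex and $O(k\eps^{-1/2})$ changes of chunks in the first $k$ steps, can be computed
deterministically in time $E^{1+o(1)}\eps^{-1/2}\log(1/\eps)$.
\end{corollary}

\subsection{The number of changes is optimal}

Parts (b) and (c) differ by a logarithmic factor, and this difference is real. The
lower bounds below allow randomization, do not require the matchings to come from a
list, and charge nothing for returning to an earlier partner.

Call a random sequence of matchings with $|A_k|\le k$ \emph{$\eps$-accurate} if
$\mathbb E\,w(A_k)\ge(1-\eps)o_k$ for all $k\le n$. Let $r_i$ be the expected number of
distinct partners of chunk $i$ in the sequence.

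\begin{theorem}\label{lower}
Suppose that $\rho=\lfloor 1/(23\sqrt\eps)\rfloor\ge81$.
\begin{enumerate}
\item[(a)] There is an IoU input with $\rho^3$ chunks on which every $\eps$-accurate
sequence has $\max_i r_i>\rho\ln\rho/40$.
\item[(b)] For each positive multiple $n$ of $12\rho$, there is an IoU input with $n$
chunks on which every $\eps$-accurate sequence has $\sum_i r_i\ge\rho n/160$.
\end{enumerate}
In both inputs the ground truth instances are pairwise disjoint.
\end{theorem}

In these inputs, the optimum for budget $k$ pairs chunk $i$ with instance $k+1-i$, so
all partners shift as the budget grows. In (a), the penalty for falling behind is spread
evenly over logarithmically many generations of chunks. A typical chunk must then keep
up through $\Omega(\log\rho)$ doublings of the budget, with $\Omega(\rho)$ changes per
doubling. The appendix gives the details. Solving the bounds of
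Theorems~\ref{upper}(b) and~\ref{lower}(a) for $\eps$ gives the trade-off.

\begin{corollary}
As $r\to\infty$, the best factor that can be guaranteed for $w(A_k)/o_k$ at all
prefixes, with at most $r$ changes per chunk, is $1-\Theta(\log^2r/r^2)$. This holds
with or without randomization, and whether or not the list is required to be exact.
\end{corollary}

\subsection{The cost of exact lists}\label{sec:exact}

A single optimal matching takes almost-linear time for polynomially bounded integer
weights~\cite{flow}, so one might hope for the same for an exact list. The obstacle is
the \emph{light triangle} problem. Its input is an integer $T\in[0,3W+1]$ and three
$s\times s$ matrices $X,Y,Z$ with entries in $\{0,\dots,W\}$. The question is whether
$X_{ta}+Y_{ab}+Z_{bt}<T$ for some $t,a,b$. This is negative triangle detection, which is
equivalent to all-pairs shortest paths under subcubic reductions~\cite{VW}.

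\begin{theorem}\label{hard}
Suppose that, given the IoU scores, a list with $f(L_k;G)\ge(1-\eps)o_k$ for all $k$ can
be computed in time $E^{1+o(1)}\log^{O(1)}(1/\eps)$. Then light triangle with
$W=s^{O(1)}$ can be solved in time $s^{2+o(1)}$.
\end{theorem}

The reduction is in the appendix. It does not show that the exponent of $\eps$ in the
running time of Corollary~\ref{fast} is optimal.

\section{Conclusion}

The factor $1/2$ of greedy visual chunking can be raised to $1-\eps$ in almost-linear
time, with a number of reassignments per chunk that depends only on $\eps$. We have
determined that number up to constant factors, both in the worst case and on average.
The results concern list generation with ground truth access, and we report no
experiments. Our constants are not optimized, and we leave open the exact factor for
each small $r\ge2$.

\begin{thebibliography}{99}\small
\bibitem{RZHB} N. Rhinehart, J. Zhou, M. Hebert and J. A. Bagnell. Visual chunking: A
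list prediction framework for region-based object detection. arXiv:1410.7376, 2014.
\bibitem{HR} R. Hassin and S. Rubinstein. Robust matchings. \emph{SIAM J. Discrete
Math.}, 2002.
\bibitem{MSS} J. Matuschke, M. Skutella and J. A. Soto. Robust randomized matchings.
\emph{Math. Oper. Res.}, 2018. arXiv:1705.06631.
\bibitem{Kuhn} H. W. Kuhn. The Hungarian method for the assignment problem. \emph{Naval
Res. Logist. Quart.}, 1955.
\bibitem{Sch} A. Schrijver. \emph{Combinatorial Optimization}, Chapter 17. Springer, 2003.
\bibitem{DT} A. Dress and W. Terhalle. Well-layered maps: A class of greedily
optimizable set functions. \emph{Appl. Math. Lett.}, 1995.
\bibitem{PL} R. Paes Leme. Gross substitutability: An algorithmic survey. \emph{Games
Econom. Behav.}, 2017.
\bibitem{BBB} M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser and A. Lutz.
Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.
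\bibitem{HS} R. Hassin and D. Segev. Robust subgraphs for trees and paths. \emph{ACM
Trans. Algorithms}, 2006.
\bibitem{ADJ} S. Angelopoulos, C. D\"urr and S. Jin. Online maximum matching with
recourse. MFCS, 2018.
\bibitem{BCD} A. Bernstein, J. Chen, A. Dudeja, Z. Langley, A. Sidford and T.-W. Tu.
Matching composition and efficient weight reduction in dynamic matching. SODA, 2025.
\bibitem{Rote} G. Rote. The convergence rate of the sandwich algorithm for approximating
convex functions. \emph{Computing}, 1992.
\bibitem{SS} N. Solomon and S. Solomon. A generalized matching reconfiguration problem.
ITCS, 2021.
\bibitem{GP} M. Gupta and R. Peng. Fully dynamic $(1+\eps)$-approximate matchings.
FOCS, 2013.
\bibitem{RZ} L. Roditty and U. Zwick. On dynamic shortest paths problems. ESA, 2004.
\bibitem{flow} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst
Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for
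minimum-cost flow. FOCS, 2023.
\bibitem{VW} V. Vassilevska Williams and R. Williams. Subcubic equivalences between
path, matrix, and triangle problems. \emph{J. ACM}, 2018.
\end{thebibliography}

\section{Appendix}

The components of the symmetric difference of two matchings are vertex-disjoint
alternating paths and cycles. Exchanging any set of components between the two matchings
gives two matchings with the same combined weight. We use this throughout.

\subsection{Proof of Lemma~\ref{nest}}

Take optimal matchings for budgets $k-1$ and $k+1$. If the second has at most $k$ edges,
then $\lambda_{k+1}=0\le\lambda_k$. Otherwise some component has one more edge from the
second than from the first. Exchanging it gives two matchings with at most $k$ edges
each, so $o_{k-1}+o_{k+1}\le2o_k$.

For $k\le K$, an optimal matching therefore has exactly $k$ edges. Given optimal
matchings with $a$ and $b$ edges, at least $b-a$ components are augmenting paths for the
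first. Exchange exactly $b-a$ of them. The results have $b$ and $a$ edges and combined
weight $o_a+o_b$, so both are optimal. Augmentation uncovers no vertex. \qed

\subsection{Proof of Theorem~\ref{upper}}

Write $[a_j,b_j]$ for block $j$. By Lemma~\ref{nest}, $o_k\ge k\lambda_k$ for all $k$.

\paragraph{The paths.}
Consider a block $[a,b]$, and let $N=A_{a-1}$. The matching $M$ covers all of $L_b$,
while $N$ covers none of the new chunks $c_a,\dots,c_b$. So each new chunk is an end of
a path in $N\sd M$. Traversed from that end, the path enters instances by edges of $M$
and chunks by edges of $N$. Its other chunks are therefore covered by $N$ and lie in
$L_{a-1}$. It follows that distinct new chunks have disjoint paths, and that $A_k$ is a
matching between $L_k$ and $G$.

Every instance on an applied path is matched afterwards. Hence a matched instance stays
matched, and at most $k$ instances are ever matched during the first $k$ steps.

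A vertex changes at most once per block, and only in the $R$ blocks that begin with its
birth. This proves (b).

\paragraph{The blocks.}
For consecutive blocks, the maximality of $b_j$ gives
\begin{equation}\label{gap}
(a_{j+1}-a_j)(\lambda_{a_j}-\lambda_{a_{j+1}})>\eta^2o_{a_j}.
\end{equation}
Suppose that $d+1$ blocks start in an interval $(x/2,x]$, the first at $a$ and the last
at $a'$. Sum the square roots of \eqref{gap} and apply Cauchy--Schwarz:
\[
d\,\eta\sqrt{o_a}\le\sqrt{(a'-a)(\lambda_a-\lambda_{a'})}\le\sqrt{a\lambda_a}\le\sqrt{o_a}.
\]
Thus
\begin{equation}\label{count}
\text{at most $1+1/\eta$ blocks start in any interval $(x/2,x]$.}
\end{equation}
Summing over $x=k,k/2,\dots$ gives $\sum_{a_j\le k}a_j\le2(1+1/\eta)k$. Block $j$
causes fewer than $a_j$ changes to chunks of earlier blocks. The first $k$ steps cause
at most $k$ changes to chunks within their own blocks. This proves (c).

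\paragraph{The clock.}
Put $\theta_j=\sqrt{a_j/\lambda_{a_j}}$ and $p_j=a_j\lambda_{a_j}$. With
$x=a_{j+1}/a_j\ge1$ and $y=\lambda_{a_j}/\lambda_{a_{j+1}}\ge1$, inequality \eqref{gap}
and $o_{a_j}\ge p_j$ give
\[
\eta^2<(x-1)(1-1/y)\le(x-1)(y-1)\le(\sqrt{xy}-1)^2 .
\]
So $\theta_{j+1}/\theta_j=\sqrt{xy}>1+\eta$. For $h\le l$ we obtain
\begin{equation}\label{decay}
a_h\lambda_{a_l}=\sqrt{p_hp_l}\;\frac{\theta_h}{\theta_l}
\le\frac{p_h+p_l}{2}\,(1+\eta)^{-(l-h)} .
\end{equation}
Set $a_0=0$. Monotonicity of $\lambda$, and then \eqref{decay} with $h=l-1$, give
\begin{equation}\label{sum}
o_{a_j}\ge\sum_{l=1}^j(a_l-a_{l-1})\lambda_{a_l}
=\sum_{l=1}^jp_l-\sum_{l=2}^ja_{l-1}\lambda_{a_l}
\ge\frac{\eta}{1+\eta}\sum_{l=1}^jp_l .
\end{equation}

Let $z_l$ be the number of vertices that are retired in block $l$. Then $z_l=0$ for
$l\le R$, and $z_l\le2b_{l-R}\le2a_{l-R+1}$ for $l>R$. By \eqref{decay}, \eqref{sum} and
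the choice of $R$,
\begin{equation}\label{retired}
\sum_{l=1}^jz_l\lambda_{a_l}
\le2(1+\eta)^{1-R}\sum_{l=1}^jp_l
\le\frac{2(1+\eta)^{2-R}}{\eta}\,o_{a_j}\le\eta^2o_{a_j}.
\end{equation}

\paragraph{The loss.}
Put $e_k=o_k-w(A_k)$. Let $k$ lie in block $j$, which we write as $[a,b]$, and let $N,M$
be as above. Obtain $N'$ from $N$ by applying all components of $N\sd M$ that have
\emph{not} been applied by step $k$, including those without a new chunk. Then
\[
w(A_k)+w(N')=w(N)+o_b .
\]
A chunk covered by $N'$ lies in $L_{a-1}$, or is one of $c_{k+1},\dots,c_b$, or is a new
chunk whose path was skipped. The paths are disjoint, so at most $z_j$ were skipped.
Hence $|N'|\le(a-1)+(b-k)+z_j$, and Lemma~\ref{nest} gives
\[
w(N')\le o_{a-1}+(b-k+z_j)\lambda_a,\qquad o_b\ge o_k+(b-k)\lambda_b .
\]
Combining the last two displays,
\begin{equation}\label{rec}
e_k\le e_{a-1}+z_j\lambda_a+(b-k)(\lambda_a-\lambda_b).
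\end{equation}
The last term is at most $\eta^2o_a$ by the choice of $b$. It vanishes at $k=b$, so it
does not carry over to later blocks. Iterating \eqref{rec} from $e_0=0$ and using
\eqref{retired},
\[
e_k\le\sum_{l=1}^jz_l\lambda_{a_l}+\eta^2o_a\le2\eta^2o_a\le\eps\,o_k .
\]
For $k>K$, neither $o_k$ nor $A_k$ changes. This proves (a). \qed

\subsection{Proof of Corollary~\ref{fast}}

Let $Q=\lceil2n/\eps\rceil$, and round each weight down to a multiple of $o_1/Q$. A
matching has at most $n$ edges, so each optimum drops by at most
$\eps o_1/2\le\eps o_k/2$. Run Algorithm~\ref{alg} on the rounded weights with accuracy
$\eps/2$. Since $(1-\eps/2)^2\ge1-\eps$, Theorem~\ref{upper} gives all claims except the
running time.

After scaling, the weights are integers in $[0,Q]$. An optimal matching with at most $k$
edges is given by a minimum-cost flow of value $k$ in the usual assignment network, with
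negated weights as costs and a free bypass arc from source to sink. By~\cite{flow}, an
exact minimum-cost flow on $m$ arcs, with integer capacities and demands bounded by $U$
and integer costs bounded in absolute value by $Q$, can be found deterministically in
time $m^{1+o(1)}\log U\log Q$. Here one call costs $E^{1+o(1)}\log(1/\eps)$.

Both $\lambda_b$ and $(b-a)(\lambda_a-\lambda_b)$ are monotone in $b$. So binary search
finds $K$, and the end of each block, with $O(\log(2n))$ calls. By \eqref{count} there
are $O(\eps^{-1/2}\log(2n))$ blocks. Extending the list and applying the paths take
$O(E)$ time per block. \qed

\subsection{Proof of Theorem~\ref{lower}}

\paragraph{From weights to IoU scores.}
Any nonnegative matrix $(w_{ij})$ is, up to scale and arbitrarily small relative error, a
matrix of IoU scores. Take disjoint instances of $V$ pixels each. Let chunk $i$ consist
of $\alpha_{ij}=\lceil Uw_{ij}\rceil$ pixels of instance $j$, for every $j$, padded to
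$V$ pixels with background. Its scores are $\alpha_{ij}/(2V-\alpha_{ij})$. Multiplied by
$2V/U$, these tend to $w_{ij}$ as $U$ and $V/U$ grow, and zeros stay zero.

Since $\eps\le1/(529\rho^2)$, it suffices to construct real weights for which the
conclusions hold for every $\eps'$-accurate sequence with
\begin{equation}\label{epsp}
\eps'<1/(512\rho^2).
\end{equation}

\paragraph{A family of inputs.}
Number the chunks and the instances $1,\dots,n$. Let $\mu_t=t^{-1/2}$ and
$\delta_t=\mu_t-\mu_{t+1}$. For $1\le t\le2n$, let $S_t:\mathbb Z\to[0,1]$ be
nonincreasing, with $S_t(i)=1$ for $i\le0$ and $S_t(i)=0$ for $i\ge t$. For
$1\le k\le2n$ define
\[
u_i^k=\sum_{t<k}\delta_tS_t(i),\qquad
v_j^k=\sum_{t<k}\delta_t\bigl(1-S_t(t+1-j)\bigr),\qquad
P_k(i,j)=\mu_k+u_i^k+v_j^k .
\]
With $t_{ij}=i+j-1$ we have
\begin{equation}\label{step}
P_{t+1}(i,j)-P_t(i,j)=\delta_t\bigl(S_t(i)-S_t(i+t-t_{ij})\bigr).
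\end{equation}
This is nonpositive for $t\le t_{ij}$ and nonnegative for $t\ge t_{ij}$. So the weight
\[
w_{ij}=P_{t_{ij}}(i,j)
\]
satisfies $0<w_{ij}\le P_k(i,j)$ for every $k$.

Let $k\le n$. The prices $u_i^k$ and $v_j^k$ are nonnegative and vanish for indices
above $k$. Also $\sum_iS_t(i)+\sum_j(1-S_t(t+1-j))=t$ for $t\le n$. Hence the matching
$\{(i,k+1-i):i\le k\}$ has weight
\[
D_k=k\mu_k+\sum_iu_i^k+\sum_jv_j^k=k\mu_k+\sum_{t<k}t\delta_t=\sum_{t\le k}\mu_t\le2\sqrt k .
\]
For any matching $A_k$ with at most $k$ edges, put $\ell_i^k=P_k(i,j)-w_{ij}$ if chunk
$i$ is matched to $j$, and $\ell_i^k=u_i^k$ if it is unmatched. These numbers are
nonnegative, and $D_k-w(A_k)\ge\sum_i\ell_i^k$. Thus $o_k=D_k$ and
\begin{equation}\label{loss}
1-\frac{w(A_k)}{o_k}\ge\sum_i\frac{\ell_i^k}{2\sqrt k}.
\end{equation}

\paragraph{The cost of a stale chunk.}
Let $q,i,k$ be integers with $1\le q\le i$ and $3i\le k\le n$. Call chunk $i$
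\emph{fresh} at $k$ if it has a partner $j$ in $A_k$ with $|t_{ij}-k|<2q$, and
\emph{stale} otherwise. Suppose that, for all $t\in[k-q,k+q-1]$,
\begin{equation}\label{gamma}
S_t(i)-S_t(i+q)\ge\gamma\quad\text{and}\quad S_t(i-q)-S_t(i)\ge\gamma .
\end{equation}
These $t$ satisfy $i+q\le t$ and $t+1\le4k/3$. In particular
$\delta_t\ge\frac12(t+1)^{-3/2}\ge\frac14k^{-3/2}$. There are three ways to be stale.
\begin{itemize}
\item If $t_{ij}\le k-2q$, then by \eqref{step} each step $t=k-q,\dots,k-1$ raises
$P_t(i,j)$ by at least $\delta_t\gamma$, and $P_{k-q}(i,j)\ge w_{ij}$.
\item If $t_{ij}\ge k+2q$, then each step $t=k,\dots,k+q-1$ lowers $P_t(i,j)$ by at least
$\delta_t\gamma$, and $P_{k+q}(i,j)\ge w_{ij}$.
\item If $i$ is unmatched, then each $t=k-q,\dots,k-1$ contributes at least
$\delta_t\gamma$ to $u_i^k$.
\end{itemize}
In every case $\ell_i^k\ge q\gamma k^{-3/2}/4$. So a stale chunk contributes to
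\eqref{loss} at least
\begin{equation}\label{stale}
\frac{q\gamma}{8k^2}.
\end{equation}

\paragraph{Part (a).}
Let $n=\rho^3$ and $J=\ln(4n)$, and take $S_t(i)=\ln(t/i)/J$ for $1\le i\le t$. We use
the pairs $(i,k)$ with
\[
\rho\le i<\rho^2,\qquad 3i\le k<\rho i,\qquad\text{and set}\quad q=\lceil k/\rho\rceil .
\]
Then $q\le i$ and $q\le2k/\rho$. Condition \eqref{gamma} holds with $\gamma=q/(2iJ)$.
Indeed, the first difference is $\ln(1+q/i)/J$. The second is $-\ln(1-q/i)/J$ if $q<i$,
and at least $(\ln2)/J$ if $q=i$. By \eqref{stale}, a stale chunk contributes at least
$1/(16\rho^2iJ)$.

Fix $i$. A partner $j$ can make it fresh only when $|t_{ij}-k|<4k/\rho$, that is, when
$\rho t_{ij}/(\rho+4)<k<\rho t_{ij}/(\rho-4)$. As $k\ge\rho$, the sum of $1/k$ over
these budgets is at most
\[
\frac1\rho+\ln\frac{\rho+4}{\rho-4}\le\frac1\rho+\frac8{\rho-4}\le\frac{10}\rho .
\]
The sum of $1/k$ over all $3i\le k<\rho i$ is at least $\ln(\rho/3)\ge\frac34\ln\rho$,
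because $\rho\ge81$.

Suppose that $r_i\le\rho\ln\rho/40$ for all $i$. Then the expected sum of $1/k$ over the
budgets at which $i$ is stale is at least
$\frac34\ln\rho-10r_i/\rho\ge\frac12\ln\rho$. Take expectations in \eqref{loss}, divide
by $k$, and sum over $k$:
\[
\eps'\sum_{k=1}^n\frac1k\ \ge\ \sum_{i=\rho}^{\rho^2-1}\frac{\ln\rho}{32\rho^2iJ}
\ \ge\ \frac{\ln^2\rho}{32\rho^2J}.
\]
Both $J$ and $\sum_{k\le n}1/k$ are at most $4\ln\rho$. So $\eps'\ge1/(512\rho^2)$,
contrary to \eqref{epsp}.

\paragraph{Part (b).}
Take $S_t(i)=1-i/t$ for $0\le i\le t$, and $q=n/\rho$. We use the $n^2/24$ pairs with
$n/12<i\le n/6$ and $n/2<k\le n$. Condition \eqref{gamma} holds with $\gamma=q/(2k)$, so
a stale chunk contributes at least $q^2/(16k^3)\ge1/(16\rho^2n)$. Each partner makes a
chunk fresh at fewer than $4q$ budgets. Summing the expectation of \eqref{loss} over
$n/2<k\le n$ gives
\[
\frac{\eps'n}{2}\ge\frac{n^2/24-4q\sum_ir_i}{16\rho^2n}.
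\]
With \eqref{epsp}, this yields
$\sum_ir_i\ge\frac{\rho n}{4}\left(\frac1{24}-\frac1{64}\right)\ge\rho n/160$. \qed

\subsection{Proof of Theorem~\ref{hard}}

Put $\Delta_t=\min_{a,b}(X_{ta}+Y_{ab}+Z_{bt})$, $B=3W+2$, $H=10s^2B$ and
$\beta_i=(2s+1-i)B$.

\paragraph{The main graph.}
Create $4s$ \emph{inner} chunks $p_t,x_a,y_b,q_t$. Each inner chunk $v$ has an inner
instance $v'$, joined to it with weight $2H$. Add the edges
\[
w(p_t,x_a')=2H-X_{ta},\qquad w(x_a,y_b')=2H-Y_{ab},\qquad w(y_b,q_t')=2H-Z_{bt}.
\]
Create \emph{terminal} chunks $d_1,\dots,d_{2s}$ and terminal instances
$g_1,\dots,g_{2s}$, with edges $(d_{2t-1},p_t')$, $(q_t,g_{2t-1})$, $(d_{2t},q_t')$ and
$(p_t,g_{2t})$. The edge at a terminal of index $i$ weighs $H+\beta_i$. All other pairs
have weight zero and are ignored. A matching thus earns $H$ per covered inner vertex
and a bonus $\beta_i$ per covered terminal, and it pays the entries of $X,Y,Z$ that it
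uses.

For $0\le i\le2s$, consider matchings that cover all inner vertices and exactly the
first $i$ terminals on each side.
\begin{itemize}
\item If $i$ is even, one of them pays nothing: use the terminal edges, and $(v,v')$ on
the remaining inner vertices.
\item If $i=2t-1$, then $p_t$ must take some $x_a'$, then $x_a$ must take some $y_b'$,
and then $y_b$ must take some $q_h'$. For $h<t$ the instance $q_h'$ is taken by
$d_{2h}$. For $h>t$ the chunk $q_h$ would be uncovered. So $h=t$. Every choice of $a,b$
can be completed at no further cost, so the least payment is $\Delta_t$.
\end{itemize}
Every optimal matching for budget $4s+i$ is of this form. Missing an inner vertex loses
$H$, while all bonuses together are at most $6s^2B$. A matching that covers all inner
vertices has at most $i$ terminals per side, and any other choice of terminals loses at
least $B>3W$. For budgets $k\le4s$, the optimum is $2Hk$ and uses no terminal.

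Put $k_t=4s+2t-1$. We have shown that an optimal set of $k$ chunks of the main graph
contains $d_{2t-1}$ exactly when $k\ge k_t$, and that the main graph has marginal gain
$\lambda_{k_t}=2\beta_{2t-1}-\Delta_t$.

\paragraph{Reading the answer from the list.}
For each $t$, add an isolated edge of weight $\pi_t=2\beta_{2t-1}-T+\frac12$, and call
its chunk probe $t$. In any prefix of an exact list, the chunks of the main graph form
an optimal set for their number $k$. If the prefix contains probe $t$ but not
$d_{2t-1}$, then $k<k_t$, and optimality gives $\pi_t\ge\lambda_{k+1}\ge\lambda_{k_t}$.
If it contains $d_{2t-1}$ but not probe $t$, then $k\ge k_t$, and optimality gives
$\pi_t\le\lambda_k\le\lambda_{k_t}$. Since $\pi_t\ne\lambda_{k_t}$, the chunk $d_{2t-1}$
precedes probe $t$ exactly when $\Delta_t<T$.

The graph has $O(s^2)$ edges, and its weights are half-integers of size $s^{O(1)}$.
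Choose $\eps=s^{-O(1)}$ with $3\eps o_n<1/2$, where $o_n$ is the optimum of the whole
graph. The construction at the start of the previous proof, with $U,V=s^{O(1)}$, turns
the weights into IoU scores up to scale and relative error $\eps$. A list that is within
$1-\eps$ of optimal at all prefixes for those scores is within $1-3\eps$ for $w$. It is
therefore exact for $w$, and it decides the light triangle problem. \qed

\end{document}
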